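# THE RADIUS OF REGULARITY OF CONVEX SYSTEMS WITH INFINITELY MANY EQUALITIES NEED NOT BE A BOREL FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ioffe proved that for convex inequalities with finitely many linear equalities the radius of regularity equals the rate of surjection, and he left open the case of infinitely many equalities. We show that in this case the radius need not be a Borel function of the data. This happens for an arbitrarily small renorming of Hilbert space. It also happens, with unknowns in $\ell_1$, for a suitable renorming of every separable infinite-dimensional space of equalities. In a certain uniformly convex space no Borel function estimates the radius within any constant factor.

## 1. Introduction

Let $X$ and $Y$ be separable real Banach spaces, $A\colon X\to Y$ a bounded linear operator, and $T$ a nonempty countable set. Let $\varphi_t$, $t\in T$, be proper lower semicontinuous convex functions on $X$, uniformly bounded from below. We consider the system

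$$\varphi_t(x)\le p_t\quad(t\in T),\qquad Ax=y,\tag{1}$$

with parameters $(p,y)\in\ell_\infty(T)\times Y$ and the max norm on this product. Put $\Phi=\sup_t\varphi_t$ and assume $\Phi(0)\le0$. We identify (1) with the mapping

$$G(x)=\{(p,Ax):\ p\in\ell_\infty(T),\ p_t\ge\varphi_t(x)\ \ \forall t\}.$$

Its *rate of surjection* at the origin, $\operatorname{sur}G$, is the reciprocal of the Lipschitz modulus of the solution map of (1). The system is *regular* if $\operatorname{sur}G>0$. The *radius of regularity* $\operatorname{rad}G$ is the infimum of the norms of bounded linear operators $L\colon X\to\ell_\infty(T)\times Y$ for which $G+L$ is not regular at the origin.

For $\dim Y<\infty$, Ioffe [9, Theorem 16, Proposition 19] expressed $\operatorname{sur}G$ through $\Phi$ and $A$ and proved that $\operatorname{rad}G=\operatorname{sur}G$. He left the radius for $\dim Y=\infty$ as an open question. We divide it into three.

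(**Q1**) Is the radius always given by some formula, possibly different from the one for $\operatorname{sur}G$?

(**Q2**) Is there at least a formula for its order of magnitude?

(**Q3**) Is there an infinite-dimensional $Y$ for which a formula exists whatever equivalent norm is used, as in finite dimensions?

We ask only one thing of a formula: it should define a Borel function of the data, in the sense of Section 2. The values of $\Phi$, the values of its conjugate and the rate of surjection all have this property. It survives algebraic operations and countable infima, suprema and limits.

All three answers are negative. We construct families of systems $G_S$, indexed by the infinite trees $S$ on $\mathbb N$, such that for some $0<\sigma<\tau$

$$\operatorname{sur}G_S=\sigma\ \text{ for all }S,\qquad
\operatorname{rad}G_S=\begin{cases}\sigma,&\text{if $S$ has an infinite branch};\\ \tau,&\text{otherwise.}\end{cases}\tag{2}$$

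Having an infinite branch is a complete analytic property, so it is not Borel. Such families exist in the following settings.

- $Y=\ell_2$, and $X$ is $\ell_2$ with a suitable norm arbitrarily close to the Hilbert norm (Corollary 6).
- $Y=\ell_2$, $X$ is one fixed uniformly convex and uniformly smooth space, $\tau=1$, and $\sigma$ is arbitrarily small (Corollary 6).
- $X=\ell_1$, $Y$ is any separable infinite-dimensional space with a suitable equivalent norm, $\sigma=1/2$ and $\tau=1$ (Theorem 10).

Thus the restriction $\dim Y<\infty$ is the exact limit for norm-independent radius formulas in separable spaces (Corollary 11). In our examples $\Phi(0)<0$ and $\Phi$ is discontinuous, as [9] permits. We make no claim about continuous $\Phi$, or about the case where both norms are Hilbertian.

The inequality $\operatorname{rad}\ge\operatorname{sur}$ holds for all mappings with closed graph. Dontchev, Lewis and Rockafellar [6] proved equality in finite dimensions and for closed convex processes. Equality for semi-infinite linear systems is in [5]. Exact formulas for the rate of surjection of convex multifunctions were found by Ioffe and Sekiguchi [10] and by Mordukhovich and Nghia [14]. Gfrerer and Kruger [7] proved the radius equality in Asplund spaces for Lipschitz, rather than linear, perturbations.

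The closest negative result we know is Ioffe's example [8] of a nonlinear map of a Hilbert space with $\operatorname{rad}>\operatorname{sur}$. An example of that kind refutes one formula. The families (2) exclude all Borel formulas, and do so within the class (1).

Norms built on trees come from Banach space theory: see Bourgain [3], Bossard [2], and Argyros and Dodos [1]. Propositions 4 and 9 are variants of known facts about such norms (compare [4, Lemmas 5 and 8]). Our contribution is to couple these norms with the equalities in (1), so that the radius detects branches while the rate of surjection does not.

## 2. Preliminaries

1\. **Convex multifunctions.** We write $B$ for the closed unit ball of any space. Let $F$ be a set-valued mapping between Banach spaces with closed convex graph and $0\in F(0)$. We use two forms of the Robinson–Ursescu theorem [15]:

(R1) $F$ is regular at the origin if and only if its range is absorbing;

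(R2) $\operatorname{int}\operatorname{cl}F(\lambda B)\subset F(\lambda B)$ for every $\lambda>0$.

We also use the standard formula

$$\operatorname{sur}F=\sup\{r/\lambda:\ r\ge0,\ \lambda>0,\ rB\subset F(\lambda B)\}.\tag{3}$$

Here "$\le$" follows from the definition. For "$\ge$", let $rB\subset F(\lambda B)$, $v\in F(x)$ and $\|v\|<r$. By convexity, $v+s(r-\|v\|)B\subset F\big(x+s(\lambda+\|x\|)B\big)$ for $0\le s\le1$.

2\. **Strictly feasible systems.** We call (1) *strictly feasible* if $\Phi(0)<0$. Let $D$ be the cone generated by $\operatorname{dom}\Phi$.

**Proposition 1**. *Let (1) be strictly feasible and let $L=(L_1,\Lambda)\colon X\to\ell_\infty(T)\times Y$ be bounded and linear. Then $G+L$ is regular if and only if $(A+\Lambda)D=Y$. Consequently*

$$\operatorname{rad}G=\inf\{\|\Lambda\|:\ (A+\Lambda)D\ne Y\}.\tag{4}$$

*Proof.* Necessity follows from (R1), since $\operatorname{dom}G=\operatorname{dom}\Phi$. Conversely, given $(p,y)$, choose $x\in D$ with $(A+\Lambda)x=y$. By convexity, $\Phi(sx)\le\Phi(0)/2<0$ for small $s>0$. Hence, for small $s$, we have $\varphi_t(sx)+s(L_1x)_t\le sp_t$ for all $t$. This means that $s(p,y)\in(G+L)(sx)$, and (R1) applies. □

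3\. **Borel families.** Let $(G_\omega)$ be systems with common $X,Y,T,A$, indexed by a Polish space. We call the family *Borel* if $\omega\mapsto\inf_U\Phi_\omega$ is Borel for every open $U\subset X$. This is the usual measurability of the epigraph of $\Phi_\omega$. Taking for $U$ small balls with centres in a countable dense set, one sees that $\Phi_\omega(x)$ and $\Phi_\omega^*(x^*)$ are then Borel in $\omega$. In our examples each $\varphi_t$ will, in addition, be jointly continuous in $\omega$ and $x$.

**Proposition 2**. *For a Borel family, $\omega\mapsto\operatorname{sur}G_\omega$ is Borel. If the systems are strictly feasible, then $\{\omega:\operatorname{rad}G_\omega<\rho\}$ is analytic for every $\rho$.*

*Proof.* Fix countable dense sets $X'\subset X$ and $Y'\subset Y$, and let $\rho\ge0$. Then $\operatorname{sur}G_\omega>\rho$ if and only if there are rational $\lambda>0$ and $r>\rho\lambda$ such that

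$$\inf\{\Phi_\omega(x):\ \|x\|<\lambda,\ \|Ax-y\|<1/k\}<-r\quad\text{for all }y\in Y'\cap rB,\ k\ge1.\tag{5}$$

Indeed, (5) gives $rB\subset\operatorname{cl}G_\omega(\lambda B)$, so (R2) and (3) apply. For the converse, use (3) with constant right-hand sides $p$, slightly decreasing $r$ and increasing $\lambda$. This proves the first assertion.

Now replace $A$ by $A+\Lambda$, where $\Lambda$ ranges over the ball $\|\Lambda\|\le c$. This ball is Polish in the strong operator topology. The open set in (5) becomes the union of the open balls with centres $x\in X'$ and rational radii $\delta>0$ satisfying

$$\|x\|+\delta<\lambda,\qquad\|(A+\Lambda)x-y\|+(\|A\|+c)\delta<1/k.$$

So the pairs $(\omega,\Lambda)$ for which the perturbed system is not regular form a Borel set. By Proposition 1, $\{\operatorname{rad}G_\omega<\rho\}$ is the union of the projections of these sets over rational $c<\rho$. □

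4\. **Trees.** Finite sequences are ordered by extension, and $|t|$ is the length of $t$. A *chain* is a totally ordered set. A *tree* is a set of finite sequences closed under initial segments. It is *ill-founded* if it has an infinite branch, and *well-founded* otherwise. If $T$ is a tree, $T_s$ denotes the set of extensions of $s$ in $T$, including $s$.

Let $\mathcal T$ be the Polish space of infinite trees on $\mathbb N=\{0,1,\dots\}$. The ill-founded trees form a complete analytic, hence non-Borel, subset of $\mathcal T$ [12, Theorem 27.1].

**Definition 3**. Let $0<\sigma<\tau$. A *$(\sigma,\tau)$-family* is a Borel family $(G_S)_{S\in\mathcal T}$ of strictly feasible systems satisfying (2).

For such a family the set $\{S:\operatorname{rad}G_S<\tau\}$ is complete analytic. By Proposition 2, no greater complexity is possible for strictly feasible systems.

## 3. Systems in uniformly convex spaces

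In this section $T$ is the tree of all finite sequences of zeros and ones, and $Y=\ell_2(T)$. For finitely supported $z=(z_t)$, put $N_t(z)=0$ if $z$ vanishes on $T_t$, and otherwise define recursively

$$N_t(z)^2=z_t^2+\big(N_{t0}(z)^4+N_{t1}(z)^4\big)^{1/2}.$$

Then $N=N_\emptyset$ is a norm, monotone in the moduli of the coordinates. Induction gives

$$\|z|_c\|_2\le N(z)\le\|z\|_2\qquad\text{for every chain }c.\tag{6}$$

At nodes where $z_t=0$ the recursion reads $N_t^4=N_{t0}^4+N_{t1}^4$. So if $z^i$ is supported in $T_{s_i}$ and the nodes $s_i$ are pairwise incomparable, then

$$N\Big(\sum_i z^i\Big)^4=\sum_iN(z^i)^4.\tag{7}$$

Let $Z$ be the completion under $N$. For $S\subset T$, let $Z_S$ be the closed span of the unit vectors $e_t$, $t\in S$.

**Proposition 4**. *If $S\subset T$ contains no infinite chain, then $Z_S$ contains no isomorphic copy of $\ell_2$.*

*Proof.* Suppose $H\subset Z_S$ is isomorphic to $\ell_2$. By (7), $Z_S$ is the $\ell_4$-sum of the spaces $Z_{S\cap T_s}$ over the minimal elements $s$ of $S$.

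Assume that no summand contains $\ell_2$. Then the projection onto each summand is strictly singular on $H$, and so is every finite sum of these projections. We can therefore choose successively unit vectors of $H$ that are arbitrarily close to vectors supported on disjoint finite groups of summands. They span a copy of $\ell_4$ in $H$, which is impossible.

Thus some $Z_{S\cap T_s}$ with $s\in S$ contains $\ell_2$. So does its hyperplane $Z_{S'}$, where $S'=(S\cap T_s)\setminus\{s\}$. Repeating the argument with $S'$, and so on, produces an infinite chain in $S$. □

For $0\le\theta<1$, let $X_\theta$ be the completion of the finitely supported pairs $(z,y)$ under the norm

$$\|(z,y)\|^2=\theta^2\|z\|_2^2+(1-\theta^2)N(z)^2+\|y\|_2^2.$$

By (6), $\theta\|x\|_2\le\|x\|\le\|x\|_2$. So for $\theta$ near 1 this is a small renorming of Hilbert space.

Every $X_\theta$, including $X_0$, is uniformly convex and uniformly smooth. Indeed, its norm is obtained from the moduli of the coordinates by iterated $\ell_2$- and $\ell_4$-sums. By Minkowski's inequality these operations preserve 2-convexity and 4-concavity with constant one. A Banach lattice with these two properties is uniformly convex and uniformly smooth [13, Vol. II, Theorem 1.f.1].

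Given bounded weights $w_t\ge0$, let $G_w$ be the strictly feasible system on $X_\theta$ defined by

$$\varphi_t(z,y)=2^{|t|}\,|z_t-w_ty_t|-1,\qquad A(z,y)=y.\tag{8}$$

Put

$$\kappa(a)=(1+a^2)^{-1/2},\qquad\overline w=\limsup_{|t|\to\infty}w_t,\qquad w^\sharp=\sup_{\beta\in\{0,1\}^{\mathbb N}}\ \limsup_{n\to\infty}w_{\beta|n}.$$

**Theorem 5**. *For the system (8) on $X_\theta$,*

$$\operatorname{sur}G_w=\kappa(\overline w),\qquad\operatorname{rad}G_w=\kappa\big(\max\{\theta\overline w,\ w^\sharp\}\big).$$

*Proof.* Write $Wy=(w_ty_t)$. Here

$$D=\operatorname{dom}\Phi=\{(z,y):\ z_t-w_ty_t=O(2^{-|t|})\}.$$

This linear subspace contains all pairs $(Wy,y)$. It also contains all finitely supported pairs, so it is dense.

*The rate of surjection.* Let $b>\overline w$, so that $J=\{t:w_t>b\}$ is finite. For $\|y\|\le r$ put $x=(W(y|_{T\setminus J}),y)$. Then $\|x\|\le r/\kappa(b)$. Moreover $\varphi_t(x)=-1$ off $J$, and $\varphi_t(x)\le2^{|t|}w_tr-1$ on $J$. So $\Phi(x)\le-r$ if $r$ is small, and (3) gives $\operatorname{sur}G_w\ge\kappa(b)$.

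Conversely, let $rB\subset G_w(\lambda B)$. Solving (1) with $p=0$ and $y=re_t$ gives a point with $|z_t-w_tr|\le2^{-|t|}$ and $z_t^2+r^2\le\lambda^2$. Letting $|t|\to\infty$ with $w_t\to\overline w$, we get $r/\lambda\le\kappa(\overline w)$.

*Upper estimate of the radius.* Let $c$ be an infinite set of nodes of distinct lengths. Let $\eta\ge0$ satisfy $\eta\|z|_c\|_2\le\|(z,0)\|$ for all finitely supported $z$. We may always take $\eta=\theta$, and by (6) we may take $\eta=1$ if $c$ is a chain. Define

$$\Lambda(z,y)=-\sum_{t\in c}\frac{\eta^2w_tz_t+y_t}{1+\eta^2w_t^2}\,e_t.$$

By the Cauchy–Schwarz inequality, the square of the $t$-th coefficient is at most $(\eta^2z_t^2+y_t^2)/(1+\eta^2w_t^2)$. Hence $\|\Lambda\|\le\kappa(\eta\inf_{t\in c}w_t)$. For $(z,y)\in D$ and $t\in c$,

$$\big((A+\Lambda)(z,y)\big)_t=\frac{\eta^2w_t\,(w_ty_t-z_t)}{1+\eta^2w_t^2}=O(2^{-|t|}).$$

So $\sum_{t\in c}|t|2^{-|t|}e_t\notin(A+\Lambda)D$, and $\operatorname{rad}G_w\le\|\Lambda\|$ by (4). For each $\delta>0$ there is such a set $c$ with $\inf_cw\ge\overline w-\delta$, and there is an infinite chain $c$ with $\inf_cw\ge w^\sharp-\delta$. This gives the upper estimate.

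*Lower estimate of the radius.* Let $\|\Lambda\|<\kappa(\max\{\theta\overline w,w^\sharp\})$. Choose $a>w^\sharp$ and $b>\overline w$ such that

$$q:=\|\Lambda\|\big(1+\max\{\theta b,a\}^2\big)^{1/2}<1.$$

The set $S=\{t:w_t>a\}$ contains no infinite chain. Define an operator on $Y$ by $Ky=\Lambda(Wy,y)$. We claim that every closed infinite-dimensional subspace $H\subset Y$ satisfies

$$\inf\{\|Ky\|:\ y\in H,\ \|y\|=1\}\le q.\tag{9}$$

Passing to a subspace of finite codimension, we may assume that the vectors of $H$ vanish wherever $w_t>b$. Write $y=y'+y''$ with $y'=y|_S$. By Proposition 4, the operator $y\mapsto Wy'$ from $H$ to $Z_S$ is not bounded below. Choose unit vectors $y_n\in H$ with $N(Wy_n')\to0$. Then

$$\|Wy_n\|_2^2\le b^2\|y_n'\|^2+a^2\|y_n''\|^2,\qquad N(Wy_n)\le a\|y_n''\|+o(1).$$

Therefore

$$\|(Wy_n,y_n)\|^2\le1+\theta^2b^2\|y_n'\|^2+a^2\|y_n''\|^2+o(1)\le1+\max\{\theta b,a\}^2+o(1),$$

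which proves (9).

Fix $q<q'<1$. By (9), the spectral subspace of $(K^*K)^{1/2}$ for $[q',\infty)$ is finite-dimensional. Thus $K$ is the sum of a finite rank operator and an operator of norm at most $q'$, and $I+K$ is Fredholm.

The subspace $(A+\Lambda)D$ contains $(I+K)Y$, which is closed and of finite codimension. Hence $(A+\Lambda)D$ is closed. It is also dense, because $D$ is dense and $A+\Lambda$ is onto: the map $y\mapsto y+\Lambda(0,y)$ is invertible since $\|\Lambda\|<1$. So $(A+\Lambda)D=Y$, and (4) completes the proof. □

**Corollary 6**. *Let $Y=\ell_2$. For every $0\le\theta<1$ and $m>0$ there is a $(\kappa(m),\kappa(\theta m))$-family on $X_\theta$. In particular, $X_0$ carries a $(\sigma,1)$-family for every $\sigma\in(0,1)$.*

*Proof.* The map $j(n_1,\dots,n_k)=0^{n_1}1\cdots0^{n_k}1$ is an order embedding of the finite sequences of integers into $T$. For $S\in\mathcal T$, let $w$ equal $m$ on $j(S)$ and $0$ elsewhere. Then $\overline w=m$, because $S$ is infinite. Also $w^\sharp=m$ if $S$ is ill-founded, and $w^\sharp=0$ otherwise. So Theorem 5 gives (2).

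It remains to check that the family is Borel. Restricting $z$ and $y$ to the same finite set of nodes does not increase $\Phi$, and $\Phi$ is continuous on the pairs supported in a fixed finite set. Thus $\inf_U\Phi$ can be computed over the finitely supported rational points of an open set $U$. At each such point $\Phi$ depends continuously on $S$. □

The obstruction can also be seen in a single system.

**Corollary 7**. *There is a computable family of rational weights $w$ such that, on $X_0$, $\operatorname{sur}G_w=3/\sqrt{10}$, while $\operatorname{rad}G_w$ is not a hyperarithmetical real.*

*Proof.* Let $P\subset\mathbb N$ be $\Sigma^1_1$-complete, and let $(J_k)$ be the canonical enumeration of the finite subsets of $\mathbb N$. The relation $J_k\subset P$ is $\Sigma^1_1$ in $k$. By Kleene's normal form theorem [16], there is a computable sequence of nonempty trees $S_k$ such that $S_k$ is ill-founded exactly when $J_k\subset P$.

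Put $w_t=\sum_{n\in J_k}4^{-n-1}$ if $t=0^k1j(s)$ with $s\in S_k$, and $w_t=0$ at all other nodes. Then $\overline w=1/3$ and $w^\sharp=\sum_{n\in P}4^{-n-1}$. So $P$, which is not hyperarithmetical, can be computed from $\operatorname{rad}G_w=\kappa(w^\sharp)$. □

## 4. Arbitrary spaces of equalities

Now let $X=\ell_1$, and let $Y$ be any separable infinite-dimensional Banach space. A *metric surjection* is an operator that maps the open unit ball onto the open unit ball. Its adjoint is an isometry. A basis is *bimonotone* if the projections onto intervals of indices are contractions. We single out the condition

(**H**) $Y^*$ has a closed infinite-dimensional subspace containing no copy of $\ell_1$.

It holds for reflexive $Y$. It also holds for $\ell_1$, $L_1[0,1]$ and $C[0,1]$, whose duals contain $\ell_2$. Put $\gamma=0$ if (**H**) holds, and $\gamma=1/2$ otherwise.

**Proposition 8**. *After an equivalent renorming of $Y$, there is a metric surjection $\pi$ of $Y$ onto a space $E$ with a normalized bimonotone basis that has the following property. Let $E'\subset E^*$ be the closed span of the coordinate functionals. Then every sequence $(\mu^j)$ in the unit ball of $E'$ with nonnegative coordinates satisfies*

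$$\inf\Big\{\Big\|\sum c_j\mu^j\Big\|:\ (c_j)\text{ finitely supported},\ \sum|c_j|=1\Big\}\le\gamma.\tag{10}$$

*Proof.* We use two theorems of Johnson and Rosenthal [11] for separable $Y$ (see also [13, Vol. I]). First, every normalized weak$^*$-null sequence in $Y^*$ has a subsequence that forms the coordinate functionals of a basis of a quotient of $Y$. Second, if $Y^*$ contains $\ell_1$, then $c_0$ is isomorphic to a quotient of $Y$.

If (**H**) holds, Rosenthal's $\ell_1$ theorem gives a normalized weakly null sequence in the subspace in question. The first theorem then yields a quotient $E$ with a basis such that $E'$ contains no $\ell_1$. Renorm $E$ to make the basis bimonotone, and normalize the basis. The infimum in (10) is zero, since otherwise $(\mu^j)$ would span $\ell_1$.

If (**H**) fails, the second theorem applies. Take $E=c_0$ with the equivalent norm $\|v\|=\sup_nv_n-\inf_nv_n$. Its unit vector basis is normalized and bimonotone. The coordinates of a nonnegative functional in the unit ball sum to at most one, so $\langle\mu^1-\mu^2,v\rangle\le\sup v-\inf v$. Thus $\|(\mu^1-\mu^2)/2\|\le1/2$.

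In both cases the quotient map $\pi$ becomes a metric surjection under the norm $\max\{\delta\|y\|,\|\pi y\|\}$ on $Y$, for small $\delta>0$. □

Fix this norm. Let $T$ now be the tree of all finite sequences of integers, numbered by $t\mapsto n(t)$ so that each node comes after its predecessors. Index the basis of $E$ by $T$ accordingly. Let $Z$ now be the completion of the finitely supported vectors under

$$\|z\|_Z=\sup\{\langle\mu,z\rangle:\ \mu\in E',\ \|\mu\|\le1,\ \operatorname{supp}\mu\text{ is a finite chain}\}.$$

Then $|z_t|\le\|z\|_Z\le\|z\|_E$. Let $\iota\colon E\to Z$ be the resulting contraction, and put $R=\iota\pi$.

Suppose $V\subset T$ is *order convex*, that is, it contains all nodes lying between two of its elements. Then $V$ meets each finite chain in an interval of that chain. By bimonotonicity, restriction to $V$ is a contractive projection of $Z$. We denote its range by $Z_V$, and identify $Z_V^*$ isometrically with the functionals on $Z$ that factor through this projection. Initial segments of the numbering are order convex, so $(e_t)$ is a basis of $Z$. For $\lambda\in Z^*$ we write $\lambda_t=\langle\lambda,e_t\rangle$.

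**Proposition 9**. *Let $S$ be a well-founded tree.*

*(a) The finite combinations of coordinate functionals are dense in $Z_S^*$.*

*(b) Let $\lambda^j\in Z_S^*$ tend to zero coordinatewise, with $\|\lambda^j\|\to a<\infty$. Then for every $\delta>0$ some subsequence satisfies $\|\sum c_j\lambda^j\|\ge(a-\delta)\sum|c_j|$ for all finitely supported $(c_j)$.*

*Proof.* We prove both statements for the sets $S_s=S\cap T_s$, $s\in S$, by well-founded induction. Let $u$ range over the immediate successors of $s$ in $S$. A chain meets at most one $S_u$, so $Z_{S_s\setminus\{s\}}$ is isometrically the $c_0$-sum of the spaces $Z_{S_u}$. Its dual is the $\ell_1$-sum of the $Z_{S_u}^*$, and $Z_{S_s}^*$ is obtained by adding the coordinate $s$. This gives (a).

In (b) we may discard the coordinate $s$, which tends to zero. Passing to a subsequence, assume that the norm of the $u$-th component of $\lambda^j$ converges to some $a_u$, for each $u$. Then $\sum a_u\le a$. Choose a finite set $I$ of successors with $\sum_{u\notin I}a_u<\delta$. Split $\lambda^j=\xi^j+\nu^j$ into its parts on $I$ and off $I$.

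Applying the induction hypothesis to each $u\in I$ in turn, we obtain a subsequence with

$$\Big\|\sum c_j\xi^j\Big\|\ge\Big(\sum_{u\in I}a_u-\delta\Big)\sum|c_j|.$$

Next, $\|\nu^j\|\to a':=a-\sum_{u\in I}a_u$. On any fixed finite set of components, $\nu^j$ has norm less than $\delta$ for large $j$. So, along a further subsequence, $\|\nu^j\|>a'-\delta$ and there are disjoint finite sets $I_j$ of components such that $\nu^j$ has norm less than $2\delta$ off $I_j$. Then

$$\Big\|\sum c_j\nu^j\Big\|\ge(a'-5\delta)\sum|c_j|.$$

Adding the two estimates gives (b) with $6\delta$ in place of $\delta$, which suffices. □

**Theorem 10**. *Every separable infinite-dimensional Banach space $Y$ has an equivalent norm for which there is a $(\sigma,1)$-family on $X=\ell_1$ for every $\sigma\in[1/2,1)$. If (**H**) holds, the norm can be chosen so that this is true for every $\sigma\in(0,1)$.*

*Proof.* Let $0<\sigma<1$ and $\sigma\ge\gamma$. Give $Z\times Y$ the max norm. Since it is separable, there is a metric surjection $Q=(P,A)\colon\ell_1\to Z\times Y$. This defines $A$. Put $M=\sigma P-RA$, which maps $\ell_1$ onto $Z$, and put $\varepsilon_t=4^{-n(t)}$. For $S\in\mathcal T$ define $G_S$ by

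$$\varphi_t(x)=\varepsilon_t^{-1}\max\{(Mx)_t,0\}-1\quad(t\in S),\qquad\varphi_t\equiv-1\quad(t\notin S).$$

These systems are strictly feasible, and $D=\{x:\ \sup_{t\in S}(Mx)_t/\varepsilon_t<\infty\}$.

For open $U$, the number $\inf_U\Phi_S$ is the infimum of $\sup_{t\in S}\varepsilon_t^{-1}\max\{z_t,0\}-1$ over the open set $M(U)$. As in Corollary 6, finitely supported rational $z$ suffice. So the family is Borel.

*The rate of surjection.* Let $\|y\|\le1$ and $\delta>0$. Choose $x$ with $Qx=(Ry/\sigma,y)$ and $\|x\|\le1/\sigma+\delta$. Then $Mx=0$ and $\Phi_S(x)=-1$. By (3), $\operatorname{sur}G_S\ge\sigma$.

Conversely, let $rB\subset G_S(\rho B)$, $0<r'<r$ and $t\in S$. Choose $y\in rB$ with $\pi y=-r'e_t$. A solution $x\in\rho B$ of (1) with this $y$ and $p=0$ satisfies $\sigma(Px)_t+r'\le\varepsilon_t$. Hence $\sigma\rho\ge r'-\varepsilon_t$. Since $S$ is infinite, $r/\rho\le\sigma$.

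Thus $\operatorname{sur}G_S=\sigma\le\operatorname{rad}G_S$. Taking $\Lambda=-A$ in (4) shows that $\operatorname{rad}G_S\le1$.

*Ill-founded trees.* Let $\beta\subset S$ be the set of nodes of an infinite branch, and let $E_0=\{v\in E:v|_\beta=0\}$. For finitely supported $z$, the norm of $z+E_0$ in $E/E_0$ equals $\langle\mu,z\rangle$ for some $\mu$ in the unit ball of $E_0^\perp$. The coordinates of $\mu$ vanish off $\beta$. Truncating $\mu$ to a long initial segment of the numbering shows that $\|z+E_0\|\le\|z\|_Z$. So $z\mapsto z+E_0$ extends to a contraction $Z\to E/E_0$ that preserves the coordinates in $\beta$.

Consequently, for every $z\in Z$ and $\delta>0$ there is $y\in Y$ with $\|y\|\le\|z\|+\delta$ and $(Ry)_t=z_t$ on $\beta$. Apply this to the images under $-\sigma P$ of the unit vectors of $\ell_1$. We obtain $\Lambda\colon\ell_1\to Y$ with $\|\Lambda\|\le\sigma+\delta$ and

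$$(R(A+\Lambda)x)_t=-(Mx)_t\qquad(t\in\beta).$$

For $x\in D$ the right-hand side is bounded below by a constant multiple of $-\varepsilon_t$. So a vector $y$ with $\pi y=-\sum_{t\in\beta}\varepsilon_t^{1/2}e_t$ is not in $(A+\Lambda)D$. Hence $\operatorname{rad}G_S=\sigma$.

*Well-founded trees.* Suppose that $\|\Lambda\|<1$ and $(A+\Lambda)D\ne Y$. Let $C=\{x\in B:\Phi_S(x)\le0\}$. By (R2), applied to the restriction of $A+\Lambda$ to $C$, the origin is not interior to $\operatorname{cl}(A+\Lambda)C$. Separation gives unit functionals $y_j^*$ such that $u_j=(A+\Lambda)^*y_j^*$ satisfies

$$\sup_{x\in C}\langle u_j,x\rangle\to0.\tag{11}$$

The operator $M_Sx=(Mx)|_S$ maps $\ell_1$ onto $Z_S$. The cone $\mathcal K=\{x:M_Sx\le0\}$ satisfies $\mathcal K\cap B\subset C$. So the distance from $u_j$ to its polar cone satisfies

$$d(u_j,\mathcal K^\circ)=\sup_{x\in\mathcal K\cap B}\langle u_j,x\rangle\to0.$$

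An element of $\mathcal K^\circ$ vanishes on $\ker M_S$, so it equals $M^*\lambda$ for some $\lambda\in Z_S^*$. Testing it on preimages of $-e_t$ shows that $\lambda_t\ge0$. Therefore

$$u_j=M^*\lambda^j+r_j,\qquad\lambda^j\in Z_S^*,\quad\lambda^j_t\ge0,\quad\|r_j\|\to0.\tag{12}$$

The sequence $(\lambda^j)$ is bounded because $M$ is onto. For each $t\in S$, the set $M_S(C)$ contains a positive multiple of $e_t$. So (11) and (12) give $\lambda_t^j\to0$.

Rewrite (12) as

$$\Lambda^*y_j^*=Q^*\big(\sigma\lambda^j,\,-R^*\lambda^j-y_j^*\big)+r_j.$$

Let $(\lambda,y^*)=\sum c_j(\lambda^j,y_j^*)$ be a finite combination with $\sum|c_j|=1$, involving only indices with $\|r_j\|\le\delta$. Since $Q^*$ is an isometry for the sum norm,

$$\sigma\|\lambda\|+\|R^*\lambda+y^*\|\le\|\Lambda\|\,\|y^*\|+\delta.\tag{13}$$

If a subsequence of $(\lambda^j)$ tended to zero in norm, (13) for single terms would give $1\le\|\Lambda\|$. So we may assume that $\|\lambda^j\|\to a>0$. Using $\|y^*\|\le\|R^*\lambda+y^*\|+\|R^*\lambda\|$ and $\|R^*\lambda\|=\|\iota^*\lambda\|$, we also get from (13)

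$$\sigma\|\lambda\|\le\|\Lambda\|\,\|\iota^*\lambda\|+\delta.\tag{14}$$

Fix $\delta>0$. Pass to a subsequence as in Proposition 9(b), along which also $\|r_j\|\le\delta$ and $\|\lambda^j\|\le a+\delta$. By Proposition 9(a), the functionals $\iota^*\lambda^j$ lie in $E'$. They have nonnegative coordinates and norms at most $a+\delta$. By (10) we can choose the $c_j$ so that $\|\iota^*\lambda\|\le(\gamma+\delta)(a+\delta)$. Now (14) yields

$$\sigma(a-\delta)\le\|\Lambda\|(\gamma+\delta)(a+\delta)+\delta.$$

Letting $\delta\to0$ gives $\sigma\le\gamma\|\Lambda\|$. This is impossible, because $\sigma>0$, $\sigma\ge\gamma$ and $\|\Lambda\|<1$. Hence $\operatorname{rad}G_S=1$. □

Corollary 6 answered (**Q1**). We can now answer (**Q3**) and (**Q2**).

**Corollary 11**. *For a separable Banach space $Y$ the following are equivalent:*

*(a) $\dim Y<\infty$;*

*(b) for every equivalent norm on $Y$, every separable $X$ and every Borel family of systems (1), the radius of regularity is a Borel function of the parameter.*

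*Proof.* Under (a), $\operatorname{rad}G=\operatorname{sur}G$ by [9, Proposition 19], and Proposition 2 gives (b). If (a) fails, Theorem 10 shows that (b) fails. □

**Corollary 12**. *Suppose that either $X=X_0$ and $Y=\ell_2$, or $X=\ell_1$ and $Y$ is a separable space satisfying (**H**), with its given norm. Let $\psi\colon[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(s)\to0$ as $s\to0$. Then there is a Borel family $(G_S)_{S\in\mathcal T}$ of regular systems for which no Borel function $f\colon\mathcal T\to[0,\infty)$ satisfies*

$$f(S)\le\operatorname{rad}G_S\le\psi(f(S))\qquad\text{for all }S.$$

*In particular, the radius has no Borel estimate within a constant factor valid for all such families.*

*Proof.* By (4), an equivalent renorming of $Y$ changes the radius by at most a fixed factor $k\ge1$. So, for every $\sigma\in(0,1)$, Corollary 6 or Theorem 10 gives a Borel family of regular systems whose radius is at most $k\sigma$ on ill-founded trees and at least $1/k$ on well-founded ones. Choose $\sigma$ with $\psi(k\sigma)<1/k$. If $f$ existed, the Borel set $\{f\le k\sigma\}$ would be the set of ill-founded trees. □
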